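\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gj}{\mathrm{gen}^{\mathrm{joi}}}
\newcommand{\ga}{\mathrm{gen}^{\mathrm{alt}}}
\newcommand{\Str}{S^{\mathrm{tr}}}
\newcommand{\Sva}{S^{\mathrm{va}}}
\newcommand{\mtr}{m_{\mathrm{tr}}}
\newcommand{\mva}{m_{\mathrm{va}}}

\title{Mutual Information Bounds for Meta-Learning:\\ A Counterexample and a Short Proof of a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

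\begin{abstract}
Chen, Shui and Marchand bound the meta generalization error for $n$ tasks with $m$ samples each by $\sqrt{2\sigma^2 I(U,W_{1:n};S_{1:n})/(nm)}$. We show that this theorem is \emph{false as stated}, even for the zero-one loss on two points. We then prove a corrected version, in which $m\,I(U;S_{1:n})$ is added to the mutual information and $\sigma$ is a subgaussian constant of the test loss. The proof takes a few lines and uses one change of measure. The resulting coefficients are optimal for every $n$ and $m$. The same argument corrects the companion bound for alternate training, which also fails.
\end{abstract}

\section{Introduction}

A meta learner uses data sets $S_{1:n}$ from $n$ tasks to choose a shared parameter $U$. A base learner then adapts $U$ to each task and returns predictors $W_{1:n}$. One wants to know how far the training loss of these predictors is from the loss obtained on a new task. The main theorem of Chen, Shui and Marchand \cite[Theorem 5.1]{chen} asserts that, if the loss $\ell(w,Z)$ is $\sigma$-subgaussian for each $w$, then this gap satisfies
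\begin{equation}\label{eq:old}
|\gj|\le\sqrt{\frac{2\sigma^2}{nm}\,I(U,W_{1:n};S_{1:n})}\,.
\end{equation}

Our aim was a simpler proof of \eqref{eq:old} at full strength. No such proof exists. If each task is a fair bit repeated $m$ times, then a learner that memorizes the bit of its only training task has gap $1/2$, while the right side of \eqref{eq:old} tends to zero with $m$. What we prove is therefore a corrected theorem. The contributions are as follows.

\textbf{Counterexamples} Inequality \eqref{eq:old} fails for every $n,m\ge1$. For every $n\ge1$ and $m\ge2$ it fails with the zero-one loss and $\sigma=1/2$. The bounds of \cite{chen} for alternate training and for Meta-SGLD fail too (Sections \ref{sec:counter} and \ref{sec:sgld}).

\textbf{A short proof} If the loss on the test task is $\sigma$-subgaussian, then (Theorem \ref{thm:joint})
\begin{equation}\label{eq:new}
|\gj|\le\sqrt{\frac{2\sigma^2}{nm}\Big(I(U,W_{1:n};S_{1:n})+m\,I(U;S_{1:n})\Big)}\,.
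\end{equation}
The proof compares one training point with one test point and applies the chain rule. It also covers alternate training (Theorem \ref{thm:alt}).

\textbf{Optimal coefficients} For no pair $(n,m)$ can the coefficient of either information term in \eqref{eq:new} be reduced (Theorem \ref{thm:sharp}).

\section{Related Work}

\textbf{Two-step bounds} The task-environment model is due to Baxter \cite{baxter}. The closest predecessor of our results is the work of Jose and Simeone \cite{jose}. They split the gap into an environment part and a task part, and bound each by a mutual information under its own subgaussian assumption. Their environment term $\sqrt{2\sigma^2I(U;S_{1:n})/n}$ already has the scale that we restore. Supersample versions appear in \cite{rjds,hd}. PAC-Bayes bounds \cite{pentina,amit,reza} also charge the meta parameter at both levels, and Rezazadeh \cite{reza} merges the two charges under one square root. Thus the general shape of \eqref{eq:new} is familiar. Our contributions are the counterexamples, the direct proof and the exact coefficients.

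\textbf{One-step bounds} Later papers rederive \eqref{eq:old} or a variant. It is a special case of Theorem 1 of Wen et al.\ \cite{wen}. Up to a constant, it is the last bound in Corollary 2 of Hellstr\"om and Durisi \cite{hd} (we use the arXiv numbering for both). Example \ref{ex:copy} below contradicts these two statements as well. We make no claim about the other results of those papers. Wen et al.\ remark that \cite{chen} implicitly assumes an independence between the meta parameter and the samples, which is related to Example \ref{ex:flag}. We know of no earlier counterexample to \eqref{eq:old}.

\textbf{Information-theoretic tools for single tasks} Mutual information bounds originate with Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu}. We take from Bu, Zou and Veeravalli \cite{bu} the idea of treating one sample at a time and summing the informations afterwards. Wu et al.\ \cite{wu}, in transfer learning, write a divergence as a mutual information plus a distribution-shift term. Our key step has the same form, with the shift located in the law of the task and its predictor.

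\section{Preliminaries}

\paragraph{Basic Notations} All spaces are standard Borel and logarithms are natural. We write $[n]=\{1,\dots,n\}$, $P_X$ for the law of $X$, and $I(X;Y)=\KL(P_{X,Y}\|P_X\otimes P_Y)$. A bound whose information term is infinite is read as trivially true.

\begin{definition}
For $\sigma>0$, an integrable variable $X$ is \emph{$\sigma$-subgaussian} if $\log\E e^{\lambda(X-\E X)}\le\lambda^2\sigma^2/2$ for all real $\lambda$.
\end{definition}

By Hoeffding's lemma \cite{blm}, a variable with values in $[a,b]$ is $(b-a)/2$-subgaussian.

\paragraph{Standard facts} We use the chain rules \cite{pw}
\[
\KL(P_{X,Y}\|Q_{X,Y})=\KL(P_X\|Q_X)+\E_{P_X}\KL(P_{Y|X}\|Q_{Y|X}),
\]
\[
I(X;Y,Y'|C)=I(X;Y|C)+I(X;Y'|Y,C).
\]
We also use data processing: passing two laws through the same Markov kernel does not increase their divergence.

\section{Problem Setup}

The model is that of \cite{chen}, with the index $0$ given to the test task. Tasks $\mu_0,\dots,\mu_n$ are probability measures on $\mathcal Z$, drawn independently from an environment $\tau$. Given the tasks, all data points are independent. Task $i$ supplies a data set $S_i=(Z_{i1},\dots,Z_{im})\sim\mu_i^m$ and a fresh point $Z_i'\sim\mu_i$ that no learner sees.

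\subsection*{Meta Learner \& Base Learner}

The meta learner is a Markov kernel that draws $U$ from $S_{1:n}$. The base learner is a kernel, common to all tasks $i=0,\dots,n$, that draws $W_i$ from $U$ and data of task $i$. Each draw uses independent randomness. Put $\Phi=(U,W_{1:n})$. Since the learners see the tasks only through the data,
\begin{equation}\label{eq:markov}
\mu_{1:n}\to S_{1:n}\to\Phi\quad\text{is a Markov chain.}
\end{equation}
The loss is a measurable function $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, and all risks below are assumed finite. The \emph{test loss} is $L=\ell(W_0,Z_0')$. Its mean is the expected true meta risk, denoted $\E R_\tau(U)$ in \cite{chen}.

\subsection*{Joint Training \& Alternate Training}

In \emph{joint training} the base learner reads all of $S_i$, and
\[
\gj=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\big(\E L-\E\ell(W_i,Z_{ij})\big).
\]
In \emph{alternate training}, $S_i$ is split into $\Str_i$ and $\Sva_i$, of sizes $\mtr,\mva\ge1$. We index the points so that $\Str_i$ comes first. The base learner reads only $\Str_i$, and
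\[
\ga=\frac1{n\mva}\sum_{i=1}^n\sum_{j>\mtr}\big(\E L-\E\ell(W_i,Z_{ij})\big).
\]
Read literally, \cite{chen} gives the base learner all $m$ points on the test task in this mode too. The change of sample size alone can then create a gap, even when $U$ is constant. We use $\mtr$ points on the test task, as in \cite{jose}. Our counterexamples hold under both conventions.

\section{Information-Theoretic Generalization Bounds}

\subsection{Counterexamples to the Published Bounds}\label{sec:counter}

Under the same hypothesis as \eqref{eq:old}, Theorem 5.2 of \cite{chen} asserts
\begin{equation}\label{eq:oldalt}
|\ga|\le\sqrt{\frac{2\sigma^2}{n\mva}\,I(\Phi;\Sva_{1:n}|\Str_{1:n})}\,.
\end{equation}
That hypothesis can be read with $Z$ drawn from each task separately or from the mixture of tasks. Both examples satisfy it in both readings.

\begin{example}[Copying a task]\label{ex:copy}
Let $\mathcal Z=\mathcal W=\{-1,1\}$ and $\ell(w,z)=(1-wz)/2$, so that $\sigma=1/2$ is admissible. Let $\mu_i$ be the point mass at a uniform sign $X_i$. The meta learner outputs a uniformly chosen training point, and the base learner returns $W_i=U$.

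Put $\bar X=\frac1n\sum_{i=1}^nX_i$. Then $\E[U|S_{1:n}]=\bar X$ and $\E\bar X^2=1/n$. The test risk is $1/2$ and the training risk is $(1-\E\bar X^2)/2$, so
\[
\gj=\ga=\frac1{2n}.
\]
A sign with mean $t$ has divergence $\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)}\le t^2\log2$ from a uniform sign. Hence $I(\Phi;S_{1:n})=I(U;S_{1:n})\le(\log2)/n$, and the right side of \eqref{eq:old} is at most
\[
\frac1{2n}\sqrt{\frac{2\log2}{m}}<\frac1{2n}\qquad(m\ge2).
\]
The right side of \eqref{eq:oldalt} is zero, because $\Str_{1:n}$ determines $\Sva_{1:n}$. So both inequalities fail, and no constant factor restores them. In particular, the bound of \cite{hd} mentioned above, which here is twice the right side of \eqref{eq:old}, fails for $m\ge6$.
\end{example}

\begin{example}[Recognizing a data set]\label{ex:flag}
Let every task be uniform on $[2n]$, so that all data points are independent. Let $\mathcal W=\{0,1\}$ and $\ell(w,z)=w$. For fixed $w$ the loss is constant, so every $\sigma>0$ is admissible. Set
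\[
U=\{Z_{11},\dots,Z_{n1}\},\qquad W_i=\mathbf 1\{Z_{i1}\notin U\}.
\]
Then $W_1=\dots=W_n=0$, whereas $\E W_0\ge1/2$. The gap is at least $1/2$ in both modes. The information in \eqref{eq:old} is finite, so \eqref{eq:old} fails for small $\sigma$, whatever $n$ and $m$ are. The right side of \eqref{eq:oldalt} is zero, because $\Phi$ is a function of $\Str_{1:n}$.
\end{example}

\textbf{Discussions} The examples locate two separate errors in \cite[Appendix B.1]{chen}. \textbf{1)} That proof treats the average of the $nm$ losses as $\sigma/\sqrt{nm}$-subgaussian. Points of one task are independent only conditionally on the task, and in Example \ref{ex:copy} they coincide. \textbf{2)} It identifies the true meta risk with the risk of an independent copy of the training predictors. The test predictor comes from a new run of the base learner, and in Example \ref{ex:flag} it has a different law. The alternative hypothesis of \cite[Appendix C]{chen}, subgaussianity for the independent copy, holds in both examples with the same values of $\sigma$.

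\subsection{Mutual Information (MI) Bound in Joint Training}

By Example \ref{ex:flag}, the original hypothesis cannot give a bound of the form $\sigma$ times a finite information term. We place the assumption on the test loss.

\begin{assumption}\label{as}
The test loss $L=\ell(W_0,Z_0')$ is $\sigma$-subgaussian.
\end{assumption}

For a loss with values in $[a,b]$, this holds with the usual $\sigma=(b-a)/2$, for all environments and learners.

\begin{theorem}\label{thm:joint}
Under Assumption \ref{as}, joint training satisfies
\[
|\gj|\le\sqrt{2\sigma^2\left(\frac{I(U;S_{1:n})}{n}+\frac{I(U,W_{1:n};S_{1:n})}{nm}\right)}\,.
\]
\end{theorem}

The proof is in Appendix \ref{pf:joint}. By the chain rule, the expression in parentheses equals $\frac{m+1}{nm}I(U;S_{1:n})+\frac1{nm}I(W_{1:n};S_{1:n}|U)$. These coefficients are the best possible.

\begin{theorem}\label{thm:sharp}
Fix $n,m\ge1$ and $\alpha,\beta\ge0$. The inequality
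\[
(\gj)^2\le2\sigma^2\big(\alpha\,I(U;S_{1:n})+\beta\,I(W_{1:n};S_{1:n}|U)\big)
\]
holds whenever Assumption \ref{as} does if and only if $\alpha\ge\frac{m+1}{nm}$ and $\beta\ge\frac1{nm}$.
\end{theorem}

See Appendix \ref{pf:sharp}. Inequality \eqref{eq:old} corresponds to $\alpha=\beta=1/(nm)$, so it undercharges the meta learner by the factor $m+1$. Optimality here is over all admissible $\sigma$. We do not claim the best constants for $[0,1]$-valued losses with $\sigma$ fixed at $1/2$.

The original hypothesis and the original right side do give a true statement, which concerns fresh points from the \emph{training} tasks.

\begin{proposition}\label{prop:within}
Suppose that for $\tau$-almost every $\mu$ and every $w$, the loss $\ell(w,Z)$ with $Z\sim\mu$ is $\sigma$-subgaussian. Put $\Delta=\E L-\frac1n\sum_{i=1}^n\E\ell(W_i,Z_i')$. Then
\[
|\gj-\Delta|\le\sqrt{\frac{2\sigma^2}{nm}\,I(U,W_{1:n};S_{1:n})}\,.
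\]
\end{proposition}

This is essentially the bound of \cite{xu} conditioned on the tasks; see Appendix \ref{pf:within}. Under this hypothesis, \eqref{eq:old} is therefore valid when $\Delta=0$. In both counterexamples, $\Delta$ is the entire gap.

\textbf{Relation with previous work} The two-step proof of \cite{jose} uses an auxiliary risk, two subgaussian assumptions and two changes of measure. The proofs in \cite{rjds,hd} also build a supersample of tasks and points. The proof of Theorem \ref{thm:joint} uses one assumption and one change of measure, applied to a single loss value. It needs no auxiliary risk, no supersample and no exponential moment of a sum. The statements differ as well: the task term in \cite{jose} is measured on the test task, while ours retains the training information of \cite{chen}.

\subsection{Conditional Mutual Information (CMI) Bound for Alternate Training}

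\begin{theorem}\label{thm:alt}
Put $V_i=(\mu_i,\Str_i)$. Under Assumption \ref{as}, alternate training satisfies
\begin{align*}
|\ga|&\le\sqrt{2\sigma^2\left(\frac{I(U;V_{1:n})}{n}+\frac{I(U;\Sva_{1:n}|V_{1:n})}{n\mva}\right)}\\
&\le\sqrt{2\sigma^2\left(\frac{I(U;V_{1:n})}{n}+\frac{I(\Phi;\Sva_{1:n}|\Str_{1:n})}{n\mva}\right)}\,.
\end{align*}
\end{theorem}

The proof is in Appendix \ref{pf:alt}.

\textbf{Discussions} The second line is \eqref{eq:oldalt} with one added term, which measures what $U$ retains about the tasks and their support sets. The two informations in the first line sum to $I(U;S_{1:n})$. That line is thus at most $\sqrt{2\sigma^2I(U;S_{1:n})/n}$, the expression obtained in \cite{jose} under a different subgaussian assumption.

\section{Consequences for Noisy Iterative Algorithms}\label{sec:sgld}

Meta-SGLD is MAML with Gaussian noise added to each inner and outer gradient step. Theorem 6.2 of \cite{chen} uses \eqref{eq:oldalt} to bound its gap in terms of \emph{gradient incoherences}. These are differences between a gradient computed on support and query data together and the same gradient computed on support data alone. The bound is zero if all incoherences vanish.

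\begin{proposition}\label{prop:sgld}
There is an instance of Meta-SGLD, with a smooth bounded loss and positive noise variances, in which every gradient incoherence vanishes and $\ga>0$.
\end{proposition}

The proof is in Appendix \ref{pf:sgld}. Gradient incoherence measures variation within a task, and so it can miss overfitting to the sampled tasks.

\section{Conclusion}

The main bounds of \cite{chen} omit the cost of moving from the training tasks to a new one, and they are false as stated. Comparing one training point with one test point accounts for this cost in both training modes. For joint training it gives the optimal coefficients.

\appendix

\section{Technical Lemmas}

Both lemmas are classical \cite{blm,pw}. Their proofs are included for completeness.

\begin{lemma}[Change of measure]\label{lem:com}
If $f$ is $\sigma$-subgaussian under $Q$ and integrable under $P$, then $(\E_Pf-\E_Qf)^2\le2\sigma^2\KL(P\|Q)$.
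\end{lemma}

\begin{proof}
Assume that the divergence is finite, and put $r=dP/dQ$ and $g=\lambda(f-\E_Qf)$. Jensen's inequality gives
\[
\E_Pg-\KL(P\|Q)=\E_P\log(e^g/r)\le\log\E_Qe^g\le\lambda^2\sigma^2/2.
\]
Take $\lambda=(\E_Pf-\E_Qf)/\sigma^2$.
\end{proof}

\begin{lemma}[Independent inputs]\label{lem:sum}
If $X_1,\dots,X_N$ are independent given $C$, then $\sum_kI(Y;X_k|C)\le I(Y;X_{1:N}|C)$.
\end{lemma}

\begin{proof}
We have $I(Y;X_k|C)\le I(Y,X_{1:k-1};X_k|C)=I(Y;X_k|X_{1:k-1},C)$. Sum over $k$ using the chain rule.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:joint}}\label{pf:joint}

\begin{proof}
Put $V_i=(\mu_i,S_i)$ and fix $i\in[n]$, $j\in[m]$. Let $P$ be the law of $(\mu_i,W_i,Z_{ij})$ and $Q$ the law of $(\mu_0,W_0,Z_0')$. Given $(\mu_0,W_0)$, the point $Z_0'$ has law $\mu_0$, so the chain rule reads
\[
\KL(P\|Q)=\KL(P_{\mu_i,W_i}\|P_{\mu_0,W_0})+\E\,\KL(P_{Z_{ij}|\mu_i,W_i}\|\mu_i).
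\]
The second term is $I(W_i;Z_{ij}|\mu_i)$. For the first, the same kernel maps $(U,V_i)$ to $(\mu_i,W_i)$ and $(U,V_0)$ to $(\mu_0,W_0)$. Since $(U,V_0)$ has law $P_U\otimes P_{V_i}$, data processing bounds this term by $I(U;V_i)$. Lemma \ref{lem:com} with $f(\mu,w,z)=\ell(w,z)$ now gives
\begin{equation}\label{eq:point}
\big(\E L-\E\ell(W_i,Z_{ij})\big)^2\le2\sigma^2\big(I(U;V_i)+I(W_i;Z_{ij}|\mu_i)\big).
\end{equation}
The $V_i$ are independent, and the points of $S_i$ are independent given $\mu_i$. By Lemma \ref{lem:sum} and \eqref{eq:markov},
\begin{gather}
\sum_iI(U;V_i)\le I(U;V_{1:n})=I(U;S_{1:n}),\nonumber\\
\sum_{i,j}I(W_i;Z_{ij}|\mu_i)\le\sum_iI(W_i;S_i|\mu_i)\le\sum_iI(\Phi;V_i)\le I(\Phi;V_{1:n})=I(\Phi;S_{1:n}).\label{eq:budget}
\end{gather}
Average \eqref{eq:point} over $(i,j)$. The square of a mean is at most the mean of the squares, and the theorem follows.
\end{proof}

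\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

\begin{proof}
Sufficiency is Theorem \ref{thm:joint}. For necessity we use the Kearns--Saul inequality \cite{ks,bk}: for $0<p<1/2$, a Bernoulli$(p)$ variable is $\sigma$-subgaussian with $2\sigma^2=(1-2p)/\log\frac{1-p}{p}$.

Let every task be uniform on $[k]$, where $k>2nm$. Predictors are subsets of $[k]$, and $\ell(w,z)=\mathbf 1\{z\notin w\}$. Write $\langle s\rangle$ for the set of entries of a data set $s$. In both constructions below the training loss is zero and $p=\Pr(Z_0'\in W_0)$ lies in $(0,1/2)$. Hence $\gj=1-p$, Assumption \ref{as} holds with the above $\sigma$, and
\begin{equation}\label{eq:lower}
\frac{(\gj)^2}{2\sigma^2}=\frac{(1-p)^2}{1-2p}\log\frac{1-p}{p}\ge\log\frac1{2p}.
\end{equation}

\emph{The coefficient $\beta$.} Let $U$ be constant and $W_i=\langle S_i\rangle$. Then $p\le m/k$, $I(U;S_{1:n})=0$ and $I(W_{1:n};S_{1:n}|U)\le nm\log k$. By \eqref{eq:lower}, a valid bound requires
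\[
\beta\,nm\log k\ge\log k-\log(2m).
\]

\emph{The coefficient $\alpha$.} Let $U=S_{1:n}$. The base learner returns $\langle s\rangle$ if its input $s$ is one of the $n$ data sets stored in $U$, and returns $\emptyset$ otherwise. The data set $S_0$ is among those stored with probability at most $nk^{-m}$, so $p\le nk^{-m}\cdot m/k$. Also $I(U;S_{1:n})=nm\log k$ and $I(W_{1:n};S_{1:n}|U)=0$. By \eqref{eq:lower}, a valid bound requires
\[
\alpha\,nm\log k\ge(m+1)\log k-\log(2nm).
\]
Divide both inequalities by $\log k$ and let $k\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:within}}\label{pf:within}

\begin{proof}
Condition on $(\mu_i,W_i)$ and apply Lemma \ref{lem:com} with $P=P_{Z_{ij}|\mu_i,W_i}$, $Q=\mu_i$ and $f=\ell(W_i,\cdot)$. Taking expectations and using Jensen's inequality gives
\[
\big(\E\ell(W_i,Z_i')-\E\ell(W_i,Z_{ij})\big)^2\le2\sigma^2I(W_i;Z_{ij}|\mu_i).
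\]
The differences on the left have mean $\gj-\Delta$ over $(i,j)$. Average and apply \eqref{eq:budget}, which uses no assumption on the loss.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alt}}\label{pf:alt}

\begin{proof}
The base learner now reads $\Str_i$, so the proof of \eqref{eq:point} applies unchanged with $V_i=(\mu_i,\Str_i)$. For $j>\mtr$, the point $Z_{ij}$ is independent of $V_{1:n}$ given $\mu_i$. Data processing and the chain rule therefore give
\[
I(W_i;Z_{ij}|\mu_i)\le I(U,V_{1:n};Z_{ij}|\mu_i)=I(U;Z_{ij}|V_{1:n}).
\]
The validation points are independent given $V_{1:n}$. By Lemma \ref{lem:sum}, the terms on the right sum to at most $I(U;\Sva_{1:n}|V_{1:n})$, and also $\sum_iI(U;V_i)\le I(U;V_{1:n})$. Averaging \eqref{eq:point} over $i\in[n]$ and $j>\mtr$ proves the first inequality. The second follows from \eqref{eq:markov}:
\[
I(U;\Sva_{1:n}|V_{1:n})\le I(U;\mu_{1:n},\Sva_{1:n}|\Str_{1:n})=I(U;\Sva_{1:n}|\Str_{1:n})\le I(\Phi;\Sva_{1:n}|\Str_{1:n}).\qedhere
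\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:sgld}}\label{pf:sgld}

\begin{proof}
Use the tasks of Example \ref{ex:copy} with $n=1$, and let $\mathcal W=\mathbb R$ and $\ell(w,z)=-z\sin w$. All batches from a task have the same empirical distribution, so every gradient incoherence is zero.

Take one inner step and one outer step, both of size $1$. Let the initialization $U^0$, the inner noise $\zeta$ and the outer noise $\xi$ be independent $\mathcal N(0,s^2)$ variables. On the task concentrated at $z$, the base learner maps $u$ to $u+z\cos u+\zeta$. Its risk is
\[
F(u,z)=-e^{-s^2/2}\big(z\,h(u)+g(u)\big),\qquad h(u)=\sin u\,\cos(\cos u),\quad g(u)=\cos u\,\sin(\cos u).
\]
Since $X_0$ is centered and independent of $U$,
\[
\ga=\E F(U,X_0)-\E F(U,X_1)=e^{-s^2/2}\,\E[X_1h(U)].
\]
We have $h'(0)=\cos1$ and $g'(0)=0$. As $s\to0$, the output $U=U^0-\partial_uF(U^0,X_1)+\xi$ therefore tends in probability to $X_1\cos1$. The function $h$ is odd, bounded and continuous, so $\ga\to h(\cos1)>0$. Any sufficiently small $s>0$ gives the required instance.
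\end{proof}

\end{document}
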